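# A Sharp $N^{1/r}$ Threshold for $r$-Round Scenario Reduction in Two-Stage Robust Selection, Assuming coNP ⊄ NP/poly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario reduction replaces a robust problem with $n$ items and $N$ scenarios by a smaller one that is passed to an exact solver. We study polynomial-time methods that may use the structure of the problem, invent new scenarios with costs of bounded precision, and consult the solver in several rounds. For binary two-stage matroid and covering problems whose recourse costs can be evaluated, $r$ rounds with about $n^{1-1/r}N^{1/r}$ scenarios each give an $r$-approximation. Our main result is a converse under the assumption coNP ⊄ NP/poly. For every fixed $r$ and $\varepsilon>0$, no method with $r$ rounds and $n^{O(1)}N^{1/r-\varepsilon}$ scenarios has guarantee $o(\log N)$ for two-stage selection. In particular, reducing once and solving once cannot give a constant guarantee with $N^{1-\varepsilon}$ scenarios, while two rounds give guarantee 2 with $O(\sqrt{nN})$. For one-stage selection, under the same assumption, $n^{O(1)}N^{1-\varepsilon}$ scenarios cannot give guarantee $o(\log N/\log\log N)$ in any number of rounds. For $n\le N$, both lower bounds match guarantees that are attainable without a solver.

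## 1 Introduction

Uncertain costs are often described by a list of past observations. A robust model protects against every entry of the list, and the effort to solve it grows with the length of the list. This matters most in two-stage models, where each scenario brings its own copy of the recourse variables. It is therefore common to shorten the list before the model goes to a solver.

Goerigk and Khosravi (2023) gave reduction methods with instance-dependent guarantees for one- and two-stage problems. Their methods see only the uncertainty set. With $K$ scenarios, the best one-stage guarantee is at most $\lceil N/K\rceil$, but they obtain no a-priori bound for two stages. They ask whether knowledge of the feasible set leads to stronger guarantees. Fairbrother, Goerigk and Khosravi (2024) developed problem-driven models, and Lin et al. (2026) learn reductions for two-stage problems. Column-and-constraint generation (Zeng and Zhao, 2013) also uses the solutions of earlier reduced problems. We ask what any polynomial-time method with these freedoms can guarantee.

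The benchmark is what can be done without a solver. For the selection problem, one of the two testbeds of Goerigk and Khosravi, LP rounding gives a ratio of $O(\log N/\log\log N)$ in one stage (Doerr, 2013). In two stages, randomized rounding gives $O(\log N+\log n)$ (Kasperski and Zieliński, 2017). Hardness of approximation does not prevent a reduction from doing better, because the solver does NP-hard work for it.

Limits on preprocessing are studied in kernelization. Fortnow and Santhanam (2011) and Dell and van Melkebeek (2014) derive them from coNP ⊄ NP/poly, which holds unless the polynomial hierarchy collapses. Drucker (2015) introduced information-theoretic arguments that cover randomized compression. Lokshtanov et al. (2017) study approximate preprocessing. Under an assumption on the running time of SAT, they exclude approximate kernels for Hitting Set of size polynomial in the universe. Closest to our setting, Fomin et al. (2023) show that several rounds of sampling help for $d$-Hitting Set, and remark that they cannot achieve the same in one round. The method of Dell and van Melkebeek cannot detect such a difference, since its bounds hold for any number of rounds.

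Section 2 defines reduction schemes and states the one-stage lower bound. Section 3 contains the main result, a threshold at $N^{1/r}$ scenarios for two-stage selection with $r$ rounds. The algorithm adapts a known sampling idea. The main contribution is the matching conditional lower bound, which shows that each additional round lowers the threshold. Section 4 concludes, and Appendix A contains the proofs of the lower bounds.

## 2 Problem-Aware Reduction for One-Stage Robust Optimization

Let $[n]=\{1,\dots,n\}$. Logarithms have base 2. Given a feasible set $\mathcal X\subseteq\{0,1\}^n$ and a list $\mathcal U=(c^1,\dots,c^N)$ of nonnegative cost vectors, the one-stage problem is
$$\mathrm{OPT}=\min_{x\in\mathcal X}\max_{c\in\mathcal U}c^\top x .$$
In the selection problem, $\mathcal X$ consists of all choices of exactly $p$ items. We denote by $L$ the largest encoding length of an input cost.

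A *reduction scheme* is a randomized polynomial-time algorithm that reads the whole instance and works in rounds. In each round it writes down one or more reduced problems and receives an optimal solution of each. A reduced problem has the original feasible set and an arbitrary nonempty list of scenarios. We require only that each of its costs has $(n+L+\log N)^{O(1)}$ bits, so that the input cannot be hidden in a few very long numbers. After the last round, the scheme computes a feasible solution in any way it likes.

The scheme *uses $K$ scenarios* if its reduced problems never contain more than $K$ scenarios in total. It has *guarantee $\alpha$* if, on every instance, its output has value at most $\alpha\cdot\mathrm{OPT}$ with probability at least $1/2$, whichever optimal solutions it receives.

Some limit on the running time is necessary. As Fairbrother et al. (2024) observe, a method that knows an optimal solution can encode it in one scenario. For the same reason, lower bounds need a complexity assumption. The definition covers polynomial-time clustering, sampling and learned heuristics. It does not cover the exact solution of NP-hard reduction models on the full data.

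**Theorem 1.** *Assume coNP ⊄ NP/poly, and let $0<\varepsilon<1$. No reduction scheme for one-stage selection that uses $n^{O(1)}N^{1-\varepsilon}$ scenarios has guarantee $o(\log N/\log\log N)$. This holds for any number of rounds, and already for instances with $n\le N$ and costs in $\{0,1\}$.*

The proof is in Appendix A.3. The algorithm of Doerr (2013) is a scheme that uses no scenarios, so the bound is tight. In the worst case, exact solutions of polynomially smaller problems improve on LP rounding by at most a constant factor.

## 3 Problem-Aware Reduction for Two-Stage Robust Optimization

Let $\mathcal X'\subseteq\{0,1\}^n$ be the set of first-stage solutions, with costs $C\ge0$. Let $\mathcal X(x)\subseteq\mathbb R^n_+$ be the nonempty set of completions of $x$. We write
$$Q(x,c)=\min_{y\in\mathcal X(x)}c^\top y,\qquad F(x,c)=C^\top x+Q(x,c),\qquad \mathrm{OPT}=\min_{x\in\mathcal X'}\max_{c\in\mathcal U}F(x,c).$$
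In two-stage selection, $x$ chooses at most $p$ items, and $y$ adds further items until there are exactly $p$. Reduction schemes are defined as before, and their reduced problems may also change $C$.

We call a problem *mergeable* if any $x^1,x^2\in\mathcal X'$ can be combined in polynomial time into some $x\in\mathcal X'$ with
$$C^\top x\le C^\top x^1+C^\top x^2\quad\text{and}\quad Q(x,c)\le\min\{Q(x^1,c),Q(x^2,c)\}\ \text{ for all }c\ge0 .$$
In covering problems, such as vertex cover, the items bought in the two stages must form a member of a family closed under supersets. Here we take the union of $x^1$ and $x^2$. In matroid problems, such as selection and spanning tree, they must form a basis. Here we take a maximal independent subset of the union. It spans $x^1$ and $x^2$, so a completion of either contains a completion of $x$.

The next theorem uses iterated sampling. The idea goes back to Clarkson (1995). It was used for covering by Demaine et al. (2014), Assadi (2017) and Fomin et al. (2023).

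**Theorem 2.** *Consider a mergeable two-stage problem and an integer $r\ge1$. With probability at least $1/2$, an $r$-approximate solution is found by successively solving at most $r$ reduced problems, each with at most*
$$k=\big\lceil (n+r)^{1-1/r}N^{1/r}\big\rceil$$
*of the original scenarios. Apart from at most $rN$ evaluations of $Q$, the remaining work is polynomial.*

*Proof.* Start with $R=[N]$, and repeat the following at most $r$ times while $R\neq\emptyset$. If $|R|\le k$, take all scenarios of $R$. Otherwise draw $k$ of them uniformly and independently. Solve the reduced problem, obtaining $x^j$ with value $V_j\le \mathrm{OPT}$. Delete from $R$ every $i$ with $F(x^j,c^i)\le V_j$. At the end, merge all $x^j$ into one solution $x$.

If scenario $i$ is deleted in round $j$, then
$$F(x,c^i)\le F(x^j,c^i)+\sum_{j'\ne j}C^\top x^{j'}\le\sum_{j'}V_{j'}\le r\cdot\mathrm{OPT}.$$
It remains to show that $R$ becomes empty. Put $\Lambda=n+r$. If $N\le\Lambda$, then $N\le k$ and one round suffices. Otherwise $k\ge\Lambda$.

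Consider a round with $|R|>k$. For a fixed first-stage solution, the sample misses its $\lceil\Lambda|R|/k\rceil$ most expensive scenarios in $R$ with probability at most $e^{-\Lambda}$. Except with probability $2^ne^{-\Lambda}\le e^{-r}$, this happens for no solution, and then fewer than $\Lambda|R|/k$ scenarios remain. After $r-1$ such rounds we have $|R|\le N(\Lambda/k)^{r-1}\le k$, and the last round empties $R$. The failure probability is at most $re^{-r}<1/2$. ∎

For example, with 100 items and a million scenarios, two problems with 10,100 scenarios each give guarantee 2. For $r=1$ the theorem gives no reduction. One might hope to save a round by accepting a larger constant guarantee. Our main result rules this out.

**Theorem 3.** *Assume coNP ⊄ NP/poly. Fix an integer $r\ge1$ and $0<\varepsilon<1/r$. No reduction scheme for two-stage selection with $r$ rounds that uses $n^{O(1)}N^{1/r-\varepsilon}$ scenarios has guarantee $o(\log N)$. This holds already for instances with $n\le N$.*

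The proof is in Appendix A.2. It places the scenarios at the leaves of a tree of depth $r$. Each inner node holds NP-hard instances whose answers point to one of its children. The leaf at the end of the pointers decides whether OPT is small or larger by a logarithmic factor. The solver can read a pointer, but we show that the scheme cannot anticipate it. Each round therefore advances at most one level, and no round is left for the leaf.

For selection, $Q$ is evaluated by sorting. Theorems 2 and 3 and the algorithm of Kasperski and Zieliński (2017) thus give a threshold.

**Corollary 4.** *Assume coNP ⊄ NP/poly, and fix an integer $r\ge1$ and $\lambda>0$. Consider schemes for two-stage selection with $r$ rounds and $n^{O(1)}N^\lambda$ scenarios, on instances with $n\le N$. If $\lambda\ge1/r$, guarantee $r$ is attainable. If $\lambda<1/r$, guarantee $O(\log N)$ is attainable and $o(\log N)$ is not.*

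## 4 Conclusions

Assuming coNP ⊄ NP/poly, we have determined the order of the best worst-case guarantee for robust selection under polynomial-time reductions that save a polynomial factor of the scenarios. In one stage, neither knowledge of the problem nor repeated solver calls improve on the order given by LP rounding. In two stages the same is true for a single round. With any fixed number $r$ of rounds, constant guarantees become possible exactly at the exponent $1/r$.

In our hard instances $N$ is a large power of $n$, and the results make no claim about typical data. The range $N\le n$ deserves separate study. Our two-stage instances encode Hitting Set with large sets, so the question of Fomin et al. (2023) on sets of bounded size is not settled here.

## A Complexity Proofs

### A.1 Tools

An instance $z$ of Label Cover is a bipartite multigraph with edge set $E$, a label set $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. Let $s\ge|E|,|\Sigma|$ be the encoding length. In a *yes-instance*, all edges can be satisfied. In a *no-instance*, at most a fraction $(\log s)^{-\kappa}$ can. For every constant $\kappa$, it is NP-hard to tell these apart (Dinur and Steurer, 2014, Corollary 1.4). The *type* of $z$ is $(s,|E|,|\Sigma|)$. We use the same sets $E$ and $\Sigma$ for all instances of one type.

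We need the set lower bound protocol of Goldwasser and Sipser (1986) in its standard nonuniform form:

> **(GS)** For every nondeterministic circuit $A(x,w)$ and $\eta>0$, there is a nondeterministic circuit of size polynomial in $|A|$ and $1/\eta$ that accepts $(x,k)$ if $A(x,w)$ accepts for at least $k$ strings $w$, and rejects if it does so for fewer than $(1-\eta)k$.

We write $\|\cdot\|$ for total variation distance and $\mathcal L$ for the law of a random variable. An *overlap count of order $b$* is a function
$$g(z)=\theta\sum_u\min\big\{\,|\{w:A(z,u,w)=1\}|,\ |\{w:A'(z,u,w)=1\}|\,\big\},$$
where $\theta>0$ and $A,A'$ are Boolean circuits of size at most $s^b$. The next lemma carries lower bounds on such counts from no-instances over to yes-instances. Combining minimax with information bounds in this way follows Drucker (2015).

**Lemma 5.** *Assume coNP ⊄ NP/poly, and fix $b$ and $\kappa$. For infinitely many $s$ there are distributions $\mathcal D_0$ on no-instances and $\mathcal D_1$ on yes-instances, all of one type of size $s$, with the following property. Let $(g_m)$ be a finite family of overlap counts of order $b$. Let $P^z$ be probability vectors with $g_m(z)\le P^z_m$, and let $P$ be a probability vector that does not depend on $z$. Then*
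$$\mathbb E_{z\sim\mathcal D_1}\sum_m g_m(z)\ \ge\ \mathbb E_{z\sim\mathcal D_0}\Big[\sum_m g_m(z)-\|P^z-P\|\Big]-\frac2s .$$

*Proof.* We first show that for every constant $b'$ and infinitely many $s$, there are such distributions with
$$\Pr_{\mathcal D_0}[A\text{ accepts}]\le\Pr_{\mathcal D_1}[A\text{ accepts}]+1/s\tag{1}$$
for all nondeterministic circuits $A$ of size at most $s^{b'}$.

Suppose not, and consider a type of large size that contains both kinds of instances. The minimax theorem gives a random circuit whose acceptance probability on every no-instance exceeds that on every yes-instance by at least $1/s$. By Hoeffding's inequality, some sample of $O(s^3)$ circuits approximates all $2^s$ acceptance probabilities within $1/(3s)$. Requiring that sufficiently many of them accept gives a nondeterministic circuit of polynomial size. It accepts the no-instances and rejects the yes-instances of this type. There are at most $s^2$ types of size $s$, so coNP ⊆ NP/poly. This proves (1).

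Next, let $g$ be an overlap count and $\eta=1/(2s)$. Apply (GS) to its two circuits. The number of pairs $(u,k)$ with $k\ge1$ accepted by both resulting circuits lies between $g(z)/\theta$ and $g(z)/(\theta(1-\eta))$. Apply (GS) again to these pairs. For any $\tau>0$, we obtain a nondeterministic circuit that accepts if $g(z)\ge\tau$ and rejects if $g(z)<(1-1/s)\tau$. Its size is at most $s^{b'}$, where $b'$ depends only on $b$. By (1),
$$\Pr_{\mathcal D_0}[g_m(z)\ge\tau]\le\Pr_{\mathcal D_1}[g_m(z)\ge(1-1/s)\tau]+1/s .$$
Integrating over $\tau\in(0,P_m]$ and summing over $m$ gives
$$\mathbb E_{\mathcal D_0}\sum_m\min\{g_m(z),P_m\}\le\frac{1}{1-1/s}\,\mathbb E_{\mathcal D_1}\sum_m g_m(z)+\frac1s .$$
The left side is at most 1, and $\min\{g_m(z),P_m\}\ge g_m(z)-\max\{P^z_m-P_m,0\}$. The claim follows. ∎

**Lemma 6.** *Let $\xi_1,\dots,\xi_t$ be independent, and let $M$ be a random variable with at most $2^B$ values. Choose $J\in[t]$ uniformly, and draw $\xi,\xi'$ independently from the law of $\xi_J$. Then*
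$$\mathbb E\,\|\mathcal L(M\mid\xi_J=\xi)-\mathcal L(M\mid\xi_J=\xi')\|\le\sqrt{2B/t}.$$

*Proof.* By independence, the mutual informations satisfy $\sum_jI(M;\xi_j)\le B\ln2$. By the inequalities of Pinsker and Jensen, each of the two laws has expected distance at most $\sqrt{B/(2t)}$ from $\mathcal L(M)$. ∎

From now on the solver returns the lexicographically first optimum, so its answers are determined by the reduced problems. Our instances have $n\le s^4$ and $L,\log N\le s$ for large $s$. If a scheme uses $n^{O(1)}N^\lambda$ scenarios, all its reduced problems together can then be encoded in
$$B=s^{c_0}N^\lambda\tag{2}$$
bits, where $c_0$ depends only on the scheme. Asymptotic notation refers to $s\to\infty$.

### A.2 The Two-Stage Case

Let $\kappa=3$ and $W=\{0,1\}\times E\times\Sigma$. The *weight* of a finite set $Y$ is $|Y|/(2|E|)$. We start with a randomized form of the gadget of Lund and Yannakakis (1994).

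**Lemma 7.** *For large $s$, one can compute from $z$ and a random seed, in polynomial time, a nonempty set $S(z)\subseteq W$ with the following properties. If $z$ is a yes-instance, some set of weight 1 meets every outcome of $S(z)$. If $z$ is a no-instance, every $Y\subseteq W$ of weight $w\le\log s$ is disjoint from $S(z)$ with probability at least $2^{-12w}$.*

*Proof.* Choose an edge $e$, an edge $e_0$ with the same left end, an edge $e_1$ with the same right end, and a subset $\chi\subseteq\Sigma$, each uniformly. Three residues modulo $|E|!$ and $\chi$ serve as the seed, so its law depends only on the type. Put
$$S(z)=\{(0,e_0,\sigma):\pi_e(\sigma)\in\chi\}\cup\{(1,e_1,\sigma):\sigma\notin\chi\}.$$
Given a satisfying labeling, take for every edge $f$ the elements $(0,f,\sigma_0)$ and $(1,f,\sigma_1)$, where $\sigma_0,\sigma_1$ label its left and right end. This set has weight 1 and meets $S(z)$.

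Now let $z$ be a no-instance and $Y_i=\{\sigma:(i,e_i,\sigma)\in Y\}$. Both $e_0$ and $e_1$ are uniform on $E$, so $\mathbb E(|Y_0|+|Y_1|)=2w$. If $w\le1/4$, both lists are empty with probability at least $1-2w\ge2^{-4w}$.

Let $w>1/4$, and call the lists short if $|Y_0|+|Y_1|\le4w$. This has probability at least $1/2$. Let each vertex pick a random incident edge and then a random label, if there is one, from that edge's list on its side. If the lists are short and $\pi_e(Y_0)$ meets $Y_1$, this labeling satisfies $e$ with probability at least $1/(4w^2)$. That event therefore has probability at most $4w^2/\log^3s\le1/4$.

Hence, with probability at least $1/4$, the lists are short and $\pi_e(Y_0)\cap Y_1=\emptyset$. In this case $\chi$ avoids $\pi_e(Y_0)$ and contains $Y_1$ with probability at least $2^{-4w}$. Finally, $2^{-4w-2}\ge2^{-12w}$. ∎

Fix an integer $d$ and put $t=s^d$. Consider the complete tree of depth $r$ in which the children of each inner node are indexed by $[s]^d$. Each inner node $v$ has *cells* $(v,i,k)$ for $i\in[d]$ and $k\in[s]$, and such a cell has *color* $(\operatorname{depth}(v),i,k)$. Each leaf has one cell, of color $*$.

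Suppose a leaf is reached through the nodes $v_0,\dots,v_{r-1}$ by taking the children $T^0,\dots,T^{r-1}$. Its *clause* consists of its own cell and all cells $(v_j,i,k)$ with $k\ne T^j_i$. The cells of a clause have distinct colors.

**Lemma 8.** *Place Label Cover instances of one type in the cells. From these and random seeds, one can compute in polynomial time a two-stage selection instance with $n=O(s^3)$, $N=s^{dr+16}$ and $L=O(\log s)$ such that:*

*(a) If $dr+1$ cells holding yes-instances meet every clause, then $\mathrm{OPT}\le2|E|(dr+1)$.*

*(b) If some clause holds only no-instances, then $\mathrm{OPT}>2|E|\log s$ with probability $1-o(1)$.*

*Proof.* Let $\Omega$ consist of one copy of $W$ for each color, so that $|\Omega|=O(s^3)$. For each clause, generate $s^{16}$ independent subsets of $\Omega$ as follows. For every cell of the clause, independently draw $S(z)$ for the instance $z$ in that cell, place it in the copy of the cell's color, and take the union.

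In case (a), the $dr+1$ sets given by Lemma 7 together hit all generated sets. In case (b), let $Y\subseteq\Omega$ have weight at most $\log s$. Weights add over the colors, so each set generated for the clause misses $Y$ with probability at least $2^{-12\log s}=s^{-12}$. The probability that some such $Y$ hits all sets is at most $2^{|\Omega|}e^{-s^4}=o(1)$.

We now encode hitting sets by selection, in the spirit of Kasperski and Zieliński (2017). Let $p=|\Omega|$ and $\Gamma=2s^2>2|E|\log s$. The items are the elements of $\Omega$, with first-stage cost 1, and $p$ dummies, with first-stage cost $\Gamma$. Each generated set $S$ gives a scenario. In it, the items of $\Omega\setminus S$ and $|S|-1$ dummies cost 0, and all other items cost $\Gamma$.

Exactly $p-1$ items are free in this scenario. A first-stage solution $Y\subseteq\Omega$ therefore has recourse cost 0 if it meets $S$, and at least $\Gamma$ otherwise. So every hitting set is a solution whose value is its cardinality, and every other solution has value at least $\Gamma$. ∎

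The induction in the next proof is modeled on round elimination in communication complexity (Miltersen et al., 1998). The difference is that the scheme holds the entire input, so the pointers are hidden from it only computationally. Letting some hard instances address another is an idea that Drucker (2015) considered for exact compression in one round.

*Proof of Theorem 3.* Suppose such a scheme exists, and choose $d>(c_0+16)/\varepsilon$. By (2), on the instances of Lemma 8 we have $B\le s^{c_0+16+d-\varepsilon dr}=o(t)$. Say that a run *rejects* if its output has value greater than $2|E|\log s$. In case (b), the run rejects with probability $1-o(1)$. In case (a), it rejects with probability at most $1/2$ for large $s$, since the guarantee is $o(\log s)$.

The circuits below construct an instance, simulate the scheme with built-in solver answers, and evaluate its output. Their size is at most $s^b$, where $b$ depends only on the scheme, $d$ and $r$. Take $\mathcal D_0,\mathcal D_1$ from Lemma 5 for this $b$.

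**The random input.** The *data* $\omega$ consist of a no-instance from $\mathcal D_0$ and a yes-instance from $\mathcal D_1$ for every cell, all seeds, and the coins of the scheme. Every node also has a uniformly random *state*. For an inner node $v$, this is a pointer $T^v\in[s]^d$ and a switch vector $\beta^v\in\{0,1\}^d$. For a leaf it is one bit. All these choices are independent.

Cell $(v,i,k)$ holds its yes-instance if $T^v_i=k$ and $\beta^v_i=1$. A leaf cell holds its yes-instance if its bit is 1. All other cells hold their no-instances.

Let $v_0,\dots,v_r$ be the path that follows the pointers from the root. Let $h_j$ denote the states of $v_0,\dots,v_{j-1}$, and $\xi_j$ the states in the subtree rooted at $v_j$. Given $h_j$, all other states are still independent and uniform. Let $M_j$ be the list of reduced problems of the first $j$ rounds, and define
$$\Delta_j=\mathbb E\,\|\mathcal L(M_j\mid\omega,h_j,\xi_j)-\mathcal L(M_j\mid\omega,h_j)\| .$$
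We show by induction that $\Delta_j=o(1)$ for all $j\le r$. Clearly $\Delta_0=0$.

Let $j<r$. Draw $\omega$, $h_j$, a pointer $T$, and two independent values $\xi,\xi'$ for $\xi_{j+1}$. For $\beta\in\{0,1\}^d$, let $\mu_\beta$ be the law of $M_{j+1}$ given $\omega$, $h_j$, the state $(T,\beta)$ at $v_j$, and $\xi_{j+1}=\xi$. Define $\mu'_\beta$ in the same way with $\xi'$, and put $\delta_\beta=\mathbb E\|\mu_\beta-\mu'_\beta\|$. By convexity, $\Delta_{j+1}\le\max_\beta\delta_\beta$.

**All switches off.** If $\beta=0$, the input does not depend on $T$. Thus $T$ selects one of $t$ independent subtrees uniformly, and Lemma 6 gives $\delta_0\le\sqrt{2B/t}=o(1)$.

**Turning on one switch.** Suppose $\beta_i=0$, and let $\beta^+$ arise by setting this entry to 1. Fix $h_j,T,\xi,\xi'$ and all of $\omega$ except the no-instance of the cell $(v_j,i,T_i)$. Let $\mu^z,\mu'^z$ be the laws $\mu_\beta,\mu'_\beta$ when this cell holds $z$. Write a value of $M_{j+1}$ as $(m,u)$, where $m$ is the value of $M_j$, and set
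$$g_m(z)=\sum_u\min\{\mu^z(m,u),\ \mu'^z(m,u)\}.$$
This is an overlap count of order $b$. The string $w$ encodes the states that have not been fixed. The circuits run the scheme with the solver's answers to $m$ built in, and check that it writes $m$ and then $u$. They do not need the answers to $u$.

We have $\sum_mg_m(z)=1-\|\mu^z-\mu'^z\|$. Averaged over the fixed variables, this has mean $1-\delta_\beta$ for $z\sim\mathcal D_0$ and mean $1-\delta_{\beta^+}$ for $z\sim\mathcal D_1$.

Let $P^z$ be the law of $M_j$ under $\mu^z$, so that $g_m(z)\le P^z_m$. Let $P$ be the law of $M_j$ under $\mu_{\beta^+}$. It does not involve the no-instance of the cell. Since $(h_j,\xi_j)$ determines $(h_{j+1},\xi_{j+1})$, convexity gives
$$\mathbb E\,\|\mathcal L(M_j\mid\omega,h_{j+1},\xi_{j+1})-\mathcal L(M_j\mid\omega,h_j)\|\le\Delta_j .$$
Each switch vector has probability $2^{-d}$. So for $z\sim\mathcal D_0$, both $P^z$ and $P$ have expected distance at most $2^d\Delta_j$ from $\mathcal L(M_j\mid\omega,h_j)$. Applying Lemma 5 and averaging over the fixed variables, we get
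$$\delta_{\beta^+}\le\delta_\beta+2^{d+1}\Delta_j+2/s .$$
Every $\beta$ is reached from 0 in at most $d$ steps. Hence $\Delta_{j+1}=o(1)$.

**The leaf.** Condition on the event that all switches of $v_0,\dots,v_{r-1}$ are on. It has probability $2^{-dr}$. Fix $h_r$ and all of $\omega$ except the no-instance of the leaf $v_r$. Let $g_m(z)$ be the probability that $M_r=m$ and the run rejects, when this leaf holds $z$. This is an overlap count with $A=A'$ and empty $u$, because the scheme makes no further call after round $r$.

Let $P^z$ be the law of $M_r$ when the leaf holds $z$, and $P$ its law when the leaf bit is 1. For $z\sim\mathcal D_0$, the mean of $\|P^z-P\|$ is at most $2^{dr+1}\Delta_r=o(1)$. In this case the clause of $v_r$ holds only no-instances, so $\sum_mg_m(z)$ has mean $1-o(1)$. By Lemma 5, the run also rejects with probability $1-o(1)$ when $z\sim\mathcal D_1$.

But then the leaf cell and the $dr$ cells $(v_j,i,T^{v_j}_i)$ hold yes-instances. The clause of $v_r$ contains the leaf cell. The path to any other leaf leaves the pointer path at some $v_j$, through a child $T\ne T^{v_j}$. Its clause contains $(v_j,i,T^{v_j}_i)$ for any $i$ with $T_i\ne T_i^{v_j}$. So we are in case (a), and the run rejects with probability at most $1/2$. This is a contradiction. ∎

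### A.3 The One-Stage Case

We use a standard consequence of pairwise independence.

**Lemma 9.** *Given a rational distribution $\nu$ on a finite set $V$ and an integer $D$, one can list at most $16\max\{|V|,D\}^2$ tuples in $V^D$ in polynomial time, with the following property. Let $A_1,\dots,A_G\subseteq V\times[D]$ each have measure at least $4G/D$ under the product of $\nu$ and the uniform distribution. Then some listed tuple $(v_\ell)$ has, for each $j$, an index $\ell$ with $(v_\ell,\ell)\in A_j$.*

*Proof.* Take a prime $R$ between $2\max\{|V|,D\}$ and twice that number. Choose $f:\mathbb F_R\to V$ so that each $v$ has at least $\nu(v)R/2$ preimages. List $(f(x+y\ell))_{\ell\in[D]}$ for all $x,y\in\mathbb F_R$. For a random tuple, the number of hits in $A_j$ is a sum of pairwise independent indicators with mean at least $2G$. By Chebyshev's inequality it vanishes with probability at most $1/(2G)$. A union bound finishes the proof. ∎

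The next construction overlays many instances on few items, in the tradition of Dell and van Melkebeek (2014). Its use of many pairwise disagreeing projections follows Feige (1998) and Moshkovitz (2015).

**Lemma 10.** *Fix $d\ge2$ and $\kappa=d+4$. For large $s$ there are $t\in[s^d,s^{2d}]$ and $G=\Theta(\log s/\log\log s)$ such that any $t$ instances of one type can be combined in polynomial time into a one-stage selection instance with $n\le s^4$, $N=ts^8$ and costs in $\{0,1\}$. If one of them is a yes-instance, then $\mathrm{OPT}\le d$. If all are no-instances, then $\mathrm{OPT}\ge G$.*

*Proof.* Let $q$ be a prime between $128G^{d+4}$ and $256G^{d+4}$, and put $D=16G^3q^2$. We choose the constant in $G$ so small that $(Dq)^G\le s$. Let $H$ be a vector space over $\mathbb F_q$ with $s\le|H|<qs$, and regard $\Sigma$ as a subset of $H$. Index the given instances $z_a$ by the $t=|H|^d$ polynomials $a:\mathbb F_q\to H$ of degree less than $d$. Below, $\varphi$ ranges over the $|H|$ linear maps $H\to\mathbb F_q$.

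The items are the tuples $(e,\ell,y,\sigma)\in E\times\mathbb F_q\times H\times\Sigma$. Items with the same $(e,\ell)$ form a *group*, and $p=|E|q$ is the number of groups. We describe each scenario by its items of cost 1.

1. Every group is a scenario.
2. Apply Lemma 9 to the uniform distribution on groups, with length $D$. Choose a listed tuple, $G$ of its entries $(e_j,\ell_j)$ with distinct $\ell_j$, and a map $\varphi$. Choose values $\zeta_j\in\mathbb F_q$ such that no polynomial of degree less than $d$ passes through $d+1$ of the points $(\ell_j,\zeta_j)$. Each choice gives the scenario
$$\{(e_j,\ell_j,y,\sigma):j\in[G],\ \varphi(y)=\zeta_j\}.$$
3. For a right vertex $v$ of $z_a$, let $\nu_v$ be the law of $(f,e)$, where $f$ is a uniform edge at $v$ and $e$ is a uniform edge with the same left end as $f$. Apply Lemma 9 to $\nu_v$ with length $q$. Choose a listed tuple $(f_\ell,e_\ell)_{\ell\in\mathbb F_q}$, distinct $\ell_1,\dots,\ell_G$, a map $\varphi$, and distinct $\zeta_1,\dots,\zeta_G\in\mathbb F_q$. Each choice gives the scenario
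$$\{(e_{\ell_j},\ell_j,a(\ell_j),\sigma):j\in[G],\ \varphi(\pi_{f_{\ell_j}}(\sigma))=\zeta_j\}.$$

There are at most $t\cdot s\cdot16s^4\cdot qs\cdot q^{2G}\le16qts^7$ scenarios of the third kind, and $O(q^3s^4)$ others. We repeat scenarios to reach $N=ts^8$.

**Yes case.** Let $z_a$ have a satisfying labeling. From each group select $(e,\ell,a(\ell),\sigma)$, where $\sigma$ labels the left end of $e$. This costs 1 in scenarios of the first kind and at most $d$ in those of the second. In a scenario of the third kind for $a'\ne a$ it costs less than $d$, since $a$ and $a'$ agree in fewer than $d$ points. In one for $a$ itself it costs at most 1, since all projections equal the label of $v$.

**No case.** Suppose that some selection costs less than $G$ in every scenario. It then meets at least $p/G$ groups. Keep one item from each of these groups, and call the resulting set $Y$.

We claim that, for some $a$, at least a fraction $1/(8G^{d+1})$ of the items in $Y$ satisfy $y=a(\ell)$. Suppose not. Draw $\varphi$ and $G$ items of $Y$ uniformly and independently. Call $(\ell,\varphi(y))$ the *point* of an item. We bound three events.

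- Two draws share the same $\ell$ with probability at most $\binom G2G/q\le1/4$.
- Some polynomial of degree less than $d$ passes through $d+1$ drawn points with distinct $\ell$ with probability at most $1/4$. Indeed, fix $d+1$ draws and let $a$ interpolate the pairs $(\ell,y)$ of the first $d$. The last draw must satisfy $\varphi(y-a(\ell))=0$, which has probability at most $1/(8G^{d+1})+1/q$. There are at most $G^{d+1}$ choices of draws.
- Some drawn point belongs to less than a fraction $1/(4Gq^2)$ of $Y$ with probability at most $1/4$, since there are only $q^2$ points.

Take an outcome that avoids all three events. Each of its $G$ points occurs in at least a fraction $1/(4G^2q^2)=4G/D$ of all groups. By Lemma 9, some scenario of the second kind contains $G$ items of $Y$. This contradiction proves the claim.

Fix such an $a$. Let $A$ be the set of groups $(e,\ell)$ whose item in $Y$ has $y=a(\ell)$, and write $\sigma(e,\ell)$ for the label of that item. Then $A$ contains at least a fraction $\rho=1/(8G^{d+2})$ of all groups. For a right vertex $v$ of $z_a$, define
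$$w_v(\sigma)=\Pr\big[(e,\ell)\in A\text{ and }\pi_f(\sigma(e,\ell))=\sigma\big],$$
where $(f,e)\sim\nu_v$ and $\ell$ is uniform. Put $\bar w_v=\sum_\sigma w_v(\sigma)$. If $v$ is drawn in proportion to its degree, then $e$ is uniform, so $\mathbb E\,\bar w_v\ge\rho$.

Let each left vertex pick a random incident edge $e$ and a random $\ell$, and take the label $\sigma(e,\ell)$ if it is defined. Let each right vertex take a label that maximizes $w_v$. Since $z_a$ is a no-instance,
$$\mathbb E\max_\sigma w_v(\sigma)\le(\log s)^{-d-4}\le\rho/(4G).$$
Hence some $v$ satisfies $\bar w_v-2G\max_\sigma w_v(\sigma)\ge\rho/2$. For this $v$, every label has mass at most $\bar w_v/(2G)$. We can therefore greedily form $G$ disjoint classes of labels, each of mass between $\bar w_v/(2G)$ and $\bar w_v/G$.

Since $\bar w_v/(2G)\ge\rho/(4G)\ge4G/q$, Lemma 9 gives a listed tuple with $G$ positions whose groups lie in $A$ and whose projected labels lie in different classes. As $\binom G2<q$, some $\varphi$ is injective on these labels. So a scenario of the third kind contains $G$ items of $Y$, a contradiction. ∎

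*Proof of Theorem 1.* Suppose such a scheme exists, and choose $d>(c_0+8)/\varepsilon$. By (2), $B=o(t)$ on the instances of Lemma 10. Say that a run rejects if its output has value at least $G$. It always rejects if all $z_a$ are no-instances. Since $G/d=\Theta(\log N/\log\log N)$, for large $s$ it rejects with probability at most $1/2$ if one of them is a yes-instance.

Take $\mathcal D_0,\mathcal D_1$ from Lemma 5, with $b$ large enough to simulate the construction and the scheme. Draw the coins of the scheme and two samples from $\mathcal D_0$ for each $a$. Let a uniform bit $\xi_a$ choose which sample is used. Let $M$ be the list of all reduced problems.

Choose $a$ uniformly, and fix the coins and all samples except the first one for $a$. Let $P^z$ be the law of $M$ when position $a$ holds $z$, and $P$ its law when this position holds the second sample. By Lemma 6, for $z\sim\mathcal D_0$ the mean of $\|P^z-P\|$ is at most $2\sqrt{2B/t}=o(1)$.

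Let $g_m(z)$ be the probability that $M=m$ and the run rejects, when position $a$ holds $z$. With the answers to $m$ built in, this is an overlap count. For no-instances $z$ we have $\sum_mg_m(z)=1$. By Lemma 5, the run rejects with probability $1-o(1)$ when $z\sim\mathcal D_1$, a contradiction. ∎
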